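# The price of "one or all" in the vaccination game among influencers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the vaccination game of Singh and Kavitha, a leader offers an incentive to $M$ influencers, and the disease is eradicated if at least $k$ of them vaccinate. Their results for small failure probabilities, and their numerical study, suggest that the cheapest threshold $k$ is one or all. We determine the worst-case loss of this rule in their model. We keep their wait-and-watch equilibrium, fix a horizon $T\ge3$ and a failure tolerance $\delta\in(0,1/2]$, and let the costs and the law of the side-effects vary.

For every $M\ge3$, each of the $M$ thresholds is the unique optimum in some instance. As $M\to\infty$, the rule "one or all" loses a factor $(1+o(1))M/\ln M$. For fixed $m$, the best list of $m$ thresholds loses $(1+o(1))(M/\ln(1/\delta))^{1/m}$. An asymptotically best pair is thus "about $\sqrt{M\ln(1/\delta)}$, or all". If "one or all" may exceed the tolerance by $\eta\le1/4$, it loses $\Theta\big(1+M/(\ln M+M^2\eta^2)\big)$. All the lower bounds hold with daily side-effect data that are either zero or exponentially distributed.

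## 1 Introduction

Voluntary vaccination suffers from free-riding, because those who abstain are protected by those who do not. Authors in [2] show that this prevents eradication. Singh and Kavitha [1] study a remedy, in which a leader pays influencers to vaccinate and the public follows once enough of them have done so. Through the vaccine supply, the leader also controls how many are enough. We call this number the *threshold*. The influencers then play a relative of the participation games of [3], which for threshold one is the volunteer's dilemma [4].

A main conclusion of [1] is that incentives are cheapest when the threshold is one or all. It is supported by numerical examples and by two theorems. For a fixed instance, with perfect or noisy information about side-effects, an extreme threshold is optimal once the tolerated probability $\delta$ of non-eradication is small enough [1, Theorems 4 and 5]. How small depends on the instance. We ask how much of the conclusion survives, even approximately, when $\delta$ is prescribed in advance. We know of no published bound of this kind.

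Fix $\delta\le1/2$ and a horizon $T\ge3$, and keep the equilibrium selected in [1]. We show that any threshold can be the unique optimum. We then measure a list of thresholds by the worst-case ratio between its cheapest member and the cheapest threshold overall. With $\ell=\ln(1/\delta)$ and $M\to\infty$ influencers, the results are as follows.

| Thresholds allowed | Worst-case ratio |
|---|---|
| all | $(1+o(1))\,M/\ell$ |
| one or all | $(1+o(1))\,M/\ln M$ |
| $\lceil\sqrt{M\ell}\,\rceil$ or all | $(1+o(1))\sqrt{M/\ell}$ |
| best $m$ thresholds, $m$ fixed | $(1+o(1))(M/\ell)^{1/m}$ |
| powers of two, or all | at most $15$ |

Thus adding the threshold one to "all" gains only a logarithmic factor in the worst case, while adding a threshold of order $\sqrt M$ gains a factor of order $\sqrt M$.

The cause is a feature already present in [1]: with positive probability, no side-effects are reported. If the incentive covers the whole cost of vaccination in that event, all $M$ influencers vaccinate and must be paid. A higher threshold reduces free-riding, and so allows a slightly smaller incentive. A reduction of about $1/M$ already brings the expected number paid down from $M$ to about $\ln M$. This mechanism requires the law of the side-effects to be tuned to $\delta$. We therefore also determine how quickly the loss falls when "one or all" is allowed some extra failure probability.

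The main outside tool is the star-ordering of Beta distributions, in the form proved by Arab, Oliveira and Wiklund [5]. Rounding to a geometric grid, used in our upper bounds, is a standard device.

Section 2 states the problem. Section 3 compares the influencers' response across thresholds, and section 4 contains the main results. Section 5 gives an example with $M=40$. The proofs are in the appendices.

## 2 Problem statement

We recall the part of the model of [1] that determines the cost of incentives. There are $M\ge3$ influencers and $T\ge3$ days. Vaccination costs $C_v\ge0$ plus the side-effects, and earns an incentive. An unvaccinated influencer pays $C_i>0$ if fewer than $k$ influencers vaccinate. The initial estimate of the side-effects is $c_1\ge0$. It is updated with daily data $\bar\xi_t$ that satisfy assumption A.2 of [1]:

**A.** The $\bar\xi_t$ are i.i.d. and non-negative, with finite positive mean. Their law consists of a possible atom at zero and a density whose support is $[0,\infty)$.

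An *instance* is a choice of $C_v$, $C_i$, $c_1$ and such a law.

**Influencers' response:** As in [1, Corollary 1], the outcome is the wait-and-watch equilibrium, in which everyone decides on day $T-1$. We measure costs and incentives in units of $C_i$. The expected cost of vaccination on that day is

$$X=a+Y,\qquad a=\frac{C_v+(c_1+E\bar\xi)/T}{C_i},\qquad Y=\frac1{TC_i}\sum_{t=2}^{T-1}\bar\xi_t .$$

The only possible atom of $X$ is at $a$.

Let $F_n(\cdot\,;p)$ and $b_n(\cdot\,;p)$ be the distribution and mass functions of $\mathrm{Bin}(n,p)$. Under incentive $g$, and given $X$, the influencers vaccinate independently with probability $p_k(X-g)$. For $k<M$, the function $p_k(x)$ equals $1$ for $x\le0$, equals $0$ for $x\ge1$, and otherwise solves

$$F_{M-1}(k-1;p_k(x))=x. \tag{1}$$

For $k=M$ we have $p_M(x)=\mathbf 1_{\{x<1\}}$. The conditional probability of non-eradication is $\phi_k(X-g)$, where

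$$\phi_k(x):=F_M(k-1;p_k(x)).$$

Observe that $p_k(x)$ is non-increasing in $x$ and non-decreasing in $k$, and that $p_1(x)=1-x^{1/(M-1)}$ on $[0,1]$.

**Leader's cost:** Fix $\delta\in(0,1/2]$ and put $\ell=\ln(1/\delta)$. The optimal cost of threshold $k$, as in [1, section 5], is

$$U_k^*=\inf\big\{Mg\,E[p_k(X-g)]\;:\;g\ge0,\ E[\phi_k(X-g)]\le\delta\big\}. \tag{2}$$

The objective is non-decreasing in $g$, and the failure probability is non-increasing. Hence $U_k^*=g_kV_k$, where $g_k$ is the infimum of the feasible incentives and

$$V_k:=\lim_{g\downarrow g_k}M\,E[p_k(X-g)]$$

is the expected number of influencers paid. For $k<M$, continuity shows that $g_k$ is feasible, and that the constraint is tight whenever $g_k>0$.

**Definition 1 (Loss of a menu).** A *menu* is a non-empty set $S\subseteq\{1,\dots,M\}$. For given $(M,T,\delta)$, its *loss* $L(S)$ is the least $\rho\ge1$ such that

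$$\min_{j\in S}U_j^*\le\rho\min_{1\le k\le M}U_k^*\quad\text{in every instance.}$$

If there is no such $\rho$, then $L(S)=\infty$.

The leader thus picks from the menu after seeing the instance. As in [1, Theorems 4 and 5], all thresholds compete, and the public's dynamics enter only through the threshold. Unless stated otherwise, asymptotics are for $M\to\infty$ with $T$ and $\delta$ fixed, and are uniform over instances.

## 3 Influencers' response across thresholds

We begin with the curves $p_k$ and $\phi_k$. The important part is (iv): at the same incentive, a higher threshold fails less often, by a definite margin (proof in appendix A).

**Lemma 1.** *Let $k<M$ and $H_k:=\frac kM\,b_M(k;k/M)$.*

*(i) On $(0,1)$, $\phi_k'(x)=\frac{M}{M-k}(1-p_k(x))$. Hence $\phi_k$ is $\frac M{M-k}$-Lipschitz on $\mathbb R$.*

*(ii) On $[0,1]$, the function $x-\phi_k(x)$ is non-negative and has maximum $H_k$. Further,*
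$$H_k\le\min\Big\{\frac kM,\ \sqrt{\frac{k}{2\pi M(M-k)}}\Big\}.$$

*(iii) For $x\in(0,1)$ and $\lambda=\ln(1/x)$, we have $(M-1)p_k(x)\le k+\sqrt{2k\lambda}+\lambda$.*

*(iv) For $k<j<M$,*
$$\phi_k-\phi_j\ \ge\ \frac{\sqrt j-\sqrt k}{eM}\,\min\{\phi_k,1-\phi_k\}.$$

Since also $\phi_M=\mathbf 1_{\{x\ge1\}}\le\phi_k$, part (iv) gives

$$g_1\ge g_2\ge\dots\ge g_M. \tag{3}$$

Markov's inequality, and Jensen's inequality applied to $\phi_k\ge(1-p_k)^M$, give respectively

$$V_k\ge k(1-\delta)\ge k/2,\qquad V_k\ge M(1-\delta^{1/M})=(1-o(1))\,\ell. \tag{4}$$

By (3), moving to a higher threshold can be costly only through the number of influencers paid. The next lemma controls this number (proof in appendix A).

**Lemma 2.** *Let $W_j:=P(X\le1+g_j)$.*

*(i) For $k<j\le M$ and $\epsilon>0$,*
$$V_j\le(1+\epsilon)\frac{Mj}{M-1}W_j+\Big(2+\frac1\epsilon\Big)V_k .$$

*(ii) If $M$ exceeds an absolute constant, $k\le M/4$ and $g_{k+1}>0$, then*
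$$V_k\ge\big(k-5\sqrt{k\ln M}\,\big)W_{k+1}.$$

### Summary of the influencers' response

- A higher threshold never needs a higher incentive.
- Lemma 2 bounds the cost of rounding a threshold up. Its second part supplies the exact constant in theorem 3.

## 4 Leader's choice of threshold

We call an instance *exponential* if $\bar\xi_t/(TC_i)$ is zero with probability $\omega_0$, and is otherwise exponentially distributed with mean $\Lambda$. Write $\omega:=P(Y=0)=\omega_0^{T-2}$. Any value $a>(1-\omega_0)\Lambda$ can be obtained by choosing $C_v$ and $c_1$.

The following construction makes all the thresholds up to a chosen $i$ expensive at once (proofs for this section are in appendix B).

**Lemma 3 (Tuned instances).** *Let $i<M$, $\delta'\in[\delta,3/4]$ and $a\ge\Lambda\ge8$. There is an $\omega_0$, not depending on $a$, for which $E[\phi_i(Y)]=\delta'$. We call this instance tuned to $(i,\delta')$. It has $1/8\le\omega\le1-\delta'$ and the following properties.*

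*(i) At tolerance $\delta'$, every threshold $j$ has $g_j\ge a-1$ and $V_j\ge\omega j$. Every $j\le i$ has $V_j\ge\omega M$.*

*(ii) Let $i<k\le M/2$ and $d\in(0,1)$. Threshold $k$ with incentive $a-d$ costs at most $a(\omega+1/\Lambda)Mp_k(d)$, and fails with probability at most*
$$\delta'+2d-\frac{\delta(\sqrt k-\sqrt i)}{400\,\Lambda M}.$$

### 4.1 One or all

No threshold can be discarded if exact optimality is required.

**Theorem 1.** *Let $M\ge3$, $T\ge3$, $\delta\in(0,1/2]$ and $1\le k\le M$. There is an exponential instance in which $U_k^*<U_j^*$ for all $j\ne k$. Further, $L(S)=\infty$ whenever $M\notin S$.*

We next find the price of keeping only the two extremes.

**Theorem 2.** *For fixed $T\ge3$ and $\delta\in(0,1/2]$,*
$$L(\{1,M\})=(1+o(1))\,\frac M{\ln M}.$$
*There are exponential instances in which threshold two beats both extremes by this factor.*

**Remarks:** i) There is no conflict with [1, Theorem 5], where the instance is fixed before $\delta$ is made small. Theorem 2 shows that this order of quantifiers cannot be reversed, even if one accepts either extreme and asks only for an approximation factor $o(M/\ln M)$.

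ii) To obtain the constant $1$ we let $a$ and $\Lambda$ grow with $M$. The order $M/\ln M$ already occurs with $a=\Lambda=8$, as the proof of theorem 4 shows.

### 4.2 Best menus

For a menu without very small thresholds, the loss is its largest multiplicative gap, provided that the first gap is measured from $\ell$.

**Theorem 3.** *Fix $T\ge3$ and $\delta\in(0,1/2]$.*

*(i) For each $M$, let $S=\{j_1<\dots<j_m=M\}$ be a menu, where $m$ may depend on $M$. If $j_1/\ln M\to\infty$, then*
$$L(S)=(1+o(1))\max\Big\{\frac{j_1}{\ell},\frac{j_2}{j_1},\dots,\frac{j_m}{j_{m-1}}\Big\}.$$

*(ii) For fixed $m\ge1$, the minimum loss over all menus with at most $m$ thresholds is*
$$(1+o(1))\,(M/\ell)^{1/m}.$$
*It is achieved asymptotically by $j_r=\lceil \ell\,(M/\ell)^{r/m}\rceil$, $r=1,\dots,m$.*

*(iii) Menus of bounded loss have $\Omega(\ln M)$ thresholds. For every $M\ge3$, the menu consisting of $M$ and the powers $1,2,4,\dots$ below $M$ has loss at most $15$.*

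*The lower bounds hold even if only exponential instances are allowed.*

### 4.3 Relaxed tolerance

A leader may prefer to keep "one or all" and accept slightly more risk. Let $L_\eta$ be the loss of $\{1,M\}$ when its two costs are computed at tolerance $\delta+\eta$, while the benchmark $\min_kU_k^*$ stays at tolerance $\delta$.

**Theorem 4.** *For fixed $T\ge3$ and $\delta\in(0,1/2]$, uniformly in $\eta\in[0,1/4]$,*
$$L_\eta=\Theta\Big(1+\frac{M}{\ln M+M^2\eta^2}\Big).$$

Thus an extra failure probability of order $\sqrt{\ln M}/M$ does not change the order of the loss. An extra probability of order $M^{-1/2}$ is necessary and sufficient to make the loss bounded.

### Summary of the leader's choice

- Exact optimality in all instances needs all $M$ thresholds, and a constant factor needs $\Theta(\ln M)$ of them.
- The best pair loses order $\sqrt M$, while "one or all" loses order $M/\ln M$.
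- "One or all" is within a constant factor in every instance if its tolerance is relaxed by order $M^{-1/2}$.

## 5 Numerical example

The effect is visible at $M=40$, the size used in the numerical study of [1]. Take $T=3$ and $a=2$. Let $Y$ have an atom of mass $0.9$ at zero, and density $0.05\min\{1,e^{1-y}\}$ for $y>0$. Since $\phi_1(x)=x^{40/39}$ on $[0,1]$, we have $E[\phi_1(Y)]=59/790\approx0.075$. We take this value as $\delta$.

Using $\int_0^1p_k(x)\,dx=k/M$, the two extremes give

$$g_1=2,\quad U_1^*=72.1,\qquad\quad g_{40}=\tfrac{119}{79},\quad U_{40}^*=40\,g_{40}(1-\delta)>55.7 .$$

For threshold two, let $d=10.5\,(3/4)^{38}<1.88\times10^{-4}$. Then $p_2(d)=1/4$ and $\phi_2(d)=10.75\,(3/4)^{39}<1.45\times10^{-4}$. Changing variables by (1), a Beta integral gives $\int_0^1(\phi_1-\phi_2)\,dx=20/6083$. Hence

$$E[\phi_2(Y+d)]\le\delta+0.9\,\phi_2(d)+0.05\Big(d-\frac{20}{6083}\Big)<\delta .$$

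So the incentive $2-d$ is feasible, and $U_2^*\le80\,(0.9/4+0.05/20)=18.2$. Requiring two influencers costs less than a third of either extreme.

## Conclusions

At a prescribed tolerance $\delta\le1/2$ and horizon $T\ge3$, and under the wait-and-watch equilibrium, the one-or-all conclusion does not extend to all the instances of [1]. Its worst-case loss is asymptotic to $M/\ln M$, and among menus of a fixed size the geometrically spaced ones are asymptotically best. The conclusion does survive up to a constant factor when the tolerance is relaxed by order $M^{-1/2}$. We have not determined the sharp constants when $\delta>1/2$, or when $\delta$ shrinks with $M$.

## Appendix A: Proofs for the influencers' response

We use the following result.

**Star-ordering** [5, Theorem 2]. *If $\alpha\ge\alpha'>0$ and $0<\beta\le\beta'$, then the ratio of the $x$-quantile of $\mathrm{Beta}(\alpha',\beta')$ to the $x$-quantile of $\mathrm{Beta}(\alpha,\beta)$ is non-decreasing in $x\in(0,1)$.*

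**Proof of lemma 1:** Write $p=p_k(x)$.

(i) Since $\partial_pF_n(k-1;p)=-n\,b_{n-1}(k-1;p)$, equation (1) gives
$$\phi_k'(x)=\frac{M\,b_{M-1}(k-1;p)}{(M-1)\,b_{M-2}(k-1;p)}=\frac{M(1-p)}{M-k}.$$

(ii) Conditioning on one influencer,
$$x-\phi_k(x)=p\,b_{M-1}(k-1;p)=\tfrac kM\,b_M(k;p).$$
This is largest at $p=k/M$. The bounds on $H_k$ follow from $b_M\le1$ and from the Stirling bound $b_M(k;k/M)\le\sqrt{M/(2\pi k(M-k))}$.

(iii) Write $(M-1)p=k(1+v)$. We may assume $v>0$. Chernoff's bound applied to (1) gives $v-\ln(1+v)\le\lambda/k$. Put $r=\sqrt{2\lambda/k}$. If $v>r+r^2/2$, then
$$v-\ln(1+v)>r+\frac{r^2}2-\ln\Big(1+r+\frac{r^2}2\Big)\ge\frac{r^2}2=\frac\lambda k,$$
a contradiction. Thus $v\le r+r^2/2$, which is the claim.

(iv) Both sides vanish outside $(0,1)$. By (1), $1-p_k(x)$ is the $x$-quantile of $\mathrm{Beta}(M-k,k)$. By star-ordering and (i), the ratio $\phi_j'/\phi_k'$ is non-decreasing. Hence
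$$D(y):=y-\phi_j(\phi_k^{-1}(y))$$
is concave on $[0,1]$. It vanishes at both ends, so $D(y)\ge(\max D)\min\{y,1-y\}$. Evaluating $\phi_k-\phi_j$ at the maximizer of $x-\phi_j(x)$ gives $\max D\ge H_j-H_k$.

It remains to bound this difference. For $1\le n\le M-2$, direct computation gives
$$\frac{H_{n+1}}{H_n}=\Big(1+\frac1n\Big)^{n+1}\Big(1-\frac1{M-n}\Big)^{M-n-1}\ge\sqrt{1+\frac1n},$$
because $(1+1/n)^{n+1/2}\ge e$ and the second factor is at least $1/e$. So $H_n/\sqrt n$ is non-decreasing, and is at least $H_1\ge1/(eM)$. Therefore $H_j-H_k\ge(\sqrt j-\sqrt k)/(eM)$. ∎

**Proof of lemma 2:** (i) For $j=M$ we have $V_M=MW_M$, and the claim is clear. Let $j<M$ and $x\in(0,1)$, and put $u=\ln(1/x)/(M-1)$. Lemma 1(iii), the inequality $\sqrt{2j\lambda}\le\epsilon j+\lambda/(2\epsilon)$, and $p_j\le1$ give
$$p_j(x)\le\frac{(1+\epsilon)j}{M-1}+\Big(1+\frac1{2\epsilon}\Big)\min\{u,1\}.$$
Also $\min\{u,1\}\le2(1-e^{-u})=2p_1(x)$. Thus, for all real $x$,
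$$p_j(x)\le\frac{(1+\epsilon)j}{M-1}\mathbf 1_{\{x<1\}}+\Big(2+\frac1\epsilon\Big)p_1(x).$$
Put $x=X-g_j$ and take expectations. By (3), $p_1(X-g_j)\le p_k(X-g_k)$, which proves (i).

(ii) Write
$$Z=X-g_k,\quad d=g_k-g_{k+1},\quad y=\phi_k(Z),\quad \alpha=k/M,\quad W=W_{k+1}=P(Z\le1-d).$$
The idea is that participation far below $\alpha$ on $\{Z\le1-d\}$ forces $d$ to be tiny. That in turn forces participation almost equally far above $\alpha$, with probability at least about one half.

Both constraints are tight, so $E[y]=\delta=E[\phi_{k+1}(Z+d)]$. By lemma 1(i), $E[\phi_k(Z)-\phi_{k+1}(Z)]\le2d$. Lemma 1(iv) then gives, for large $M$,
$$E[\min\{y,1-y\}]\le M^2d. \tag{5}$$
Feasibility implies $a-g_k<1$. By assumption A, $P(0<Z<1)>0$, and so $d>0$.

Let $p_-=p_k(1-d)$ and $h=\sqrt{24\alpha\ln M/M}$. Since $Mh\le5\sqrt{k\ln M}$, it suffices to prove $V_k\ge M(\alpha-h)W$. We always have $V_k\ge Mp_-W$. So assume $p_-=\alpha-u$ with $h<u<\alpha$, and define
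$$p_+:=\alpha+u-h\in(\alpha,2\alpha).$$

*Step 1: the failure probability at $p_+$ is much larger than $d$.* Let
$$I(p)=\alpha\ln\frac\alpha p+(1-\alpha)\ln\frac{1-\alpha}{1-p},\qquad\text{so that}\qquad I'(p)=\frac{p-\alpha}{p(1-p)}.$$
As $\alpha\le1/4$, this derivative shows that $I(\alpha-u)\ge I(\alpha+u)$, and that
$$I(\alpha+u)-I(p_+)\ge\int_{u-h}^u\frac{s}{2\alpha}\,ds\ge\frac{h^2}{4\alpha}=\frac{6\ln M}M.$$
By (1) and Chernoff's bound,
$$d=P(\mathrm{Bin}(M-1,p_-)\ge k)\le P(\mathrm{Bin}(M,p_-)\ge k)\le e^{-MI(p_-)}\le M^{-6}e^{-MI(p_+)}.$$
Put $\tau:=M^4d$, so that $\tau\le M^{-2}$. Since $p_+<2\alpha\le1/2$, we have $b_M(k-1;p_+)\ge b_M(k;p_+)/4$. Also $b_M(k;p_+)=b_M(k;\alpha)e^{-MI(p_+)}$, and $b_M(k;\alpha)\ge1/(M+1)$ because $k$ is the mode. Hence
$$F_M(k-1;p_+)\ge\frac{e^{-MI(p_+)}}{4(M+1)}\ge\tau .$$

*Step 2: averaging.* Let $G=\{y\le\tau\}$. On $G$, step 1 gives $p_k(Z)\ge p_+>p_-$. In particular $G\subseteq\{Z\le1-d\}$.

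By (5) and Markov's inequality, $P(\tau<y<1-\tau)\le M^{-2}$. Since $E[y]\le1/2$, we also have $P(y\ge1-\tau)\le1/2+M^{-2}$. Thus
$$P(G)\ge\tfrac12-2M^{-2}\ge\tfrac W2-2M^{-2}.$$
Using $p_+-p_-\le1/2$, we obtain
$$\frac{V_k}M\ge p_-W+(p_+-p_-)P(G)\ge\Big(\alpha-\frac h2\Big)W-M^{-2}.$$
For large $M$ we have $W\ge P(G)\ge1/4$ and $M^{-2}\le hW/2$. The right side is then at least $(\alpha-h)W$. ∎

## Appendix B: Proofs for the leader's choice

**Proof of lemma 3:** The continuous part of $Y$ is a mixture of sums of exponentials with mean $\Lambda$, so its density $f$ is at most $1/\Lambda$. Hence
$$1-\omega-1/\Lambda\le E[\phi_i(Y)]\le1-\omega .$$
The middle term is continuous in $\omega_0$. It equals $0$ at $\omega_0=1$, and is at least $7/8$ at $\omega_0=0$. So it equals $\delta'$ for some $\omega_0$, and the display then gives $1/8\le\omega\le1-\delta'$.

Exactly one of the $T-2$ summands of $Y$ is non-zero with probability $(T-2)(1-\omega_0)\omega_0^{T-3}\ge\omega(1-\omega)\ge\delta/8$. Thus
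$$\frac{\delta}{16\Lambda}\le f\le\frac1\Lambda\quad\text{on }(0,1). \tag{6}$$

(i) An incentive $g\le a-1$ fails surely, so $g_j\ge a-1$. Markov's inequality gives $V_j\ge j(1-\delta')\ge\omega j$. If $j\le i$ and $g<a$, then by lemma 1(iv),
$$E[\phi_j(X-g)]\ge E[\phi_i(Y+a-g)]\ge\delta'+\omega\,\phi_i(a-g)>\delta'.$$
So $g_j\ge a$, and all $M$ influencers vaccinate on $\{Y=0\}$.

(ii) The cost bound follows from $p_k(Y+d)\le p_k(d)\mathbf 1_{\{Y<1\}}$. Both $\phi_i$ and $\phi_k$ are 2-Lipschitz. In particular,
$$\int_0^1\min\{\phi_i,1-\phi_i\}\,dx\ge\frac12\int_0^1\min\{y,1-y\}\,dy=\frac18 .$$
Lemma 1(iv) and (6) now give
$$E[\phi_k(Y+d)]\le2d+E[\phi_k(Y)]\le2d+\delta'-\frac{\delta(\sqrt k-\sqrt i)}{128e\,\Lambda M},$$
and $128e<400$. ∎

**Proof of theorem 1:** Here $M$ is fixed.

*Case 1: $1<k<M$.* Take the instance tuned to $(k-1,\delta)$ and let $\Lambda\to\infty$. By lemma 3(i), $V_j\ge\omega M$ for $j<k$ and for $j=M$.

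For $k\le j<M$ the incentive $a$ is feasible, so $g_j=a-d_j$ with $d_j\in[0,1)$. Neither $d_j$ nor $V_j$ depends on $a$. The tight constraint reads
$$\omega\,\phi_j(d_j)=\int_0^1\big(\phi_{k-1}(y)-\phi_j(y+d_j)\big)f(y)\,dy .$$
The right side is at most $1/\Lambda$, so $d_j\to0$. By (6) and lemma 1(i),(iv), it is also at least $(c-Md_j)/\Lambda$ for some $c=c(M,\delta)>0$. Hence $\phi_j(d_j)=\Theta(1/\Lambda)$.

As $p\to1$, we have $F_M(j-1;p)\sim\binom M{j-1}(1-p)^{M-j+1}$. Since $M-j+1\ge2$, it follows that
$$\frac{V_j}M=\omega\,p_j(d_j)+O(1/\Lambda)=\omega-\Theta\big(\Lambda^{-1/(M-j+1)}\big).$$
The subtracted term has the largest order at $j=k$. So for a large fixed $\Lambda$ there is $\gamma>1$, independent of $a$, with $V_j\ge\gamma V_k$ for all $j\ne k$. Finally $g_j/g_k\ge1-1/a$, and a large $a$ completes this case.

*Case 2: $k=1$.* For $j<M$, let $r_j$ solve $F_M(j-1;r_j)=\delta$, and put $r_M=1$. Then $r_1<\dots<r_M$.

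Take an exponential instance with $\Lambda=1$, $a>1$ and $\omega>1-\delta$. Then $a-1\le g_j\le a$ for all $j$, and $V_M=M\omega$. As $\omega\to1$, the tight constraint for $j<M$ gives $\phi_j(a-g_j)\to\delta$, so $V_j\to Mr_j$. Therefore
$$U_j^*/U_1^*\to r_j/r_1\qquad\text{as }\omega\to1\text{ and }a\to\infty. \tag{7}$$
This limit exceeds $1$ for every $j>1$.

*Case 3: $k=M$.* Choose $a<1$ with $\phi_{M-1}(a)>\delta$. Take $\Lambda=1$, and $\omega_0<1$ so close to $1$ that $\omega>1-\delta$ and $1-\omega_0<a$. The incentive zero is feasible for threshold $M$ and for no other threshold. By (4), $U_M^*=0<U_j^*$ for all $j<M$. This also shows that $L(S)=\infty$ if $M\notin S$. ∎

**Proof of theorem 2:** *Lower bound.* Take the instance tuned to $(1,\delta)$ with $\Lambda=\ln M$ and $a=M$. By lemma 3(i), both $U_1^*$ and $U_M^*$ are at least $(a-1)\omega M$.

Let $d=\delta(\sqrt2-1)/(800\Lambda M)$, so that $\ln(1/d)\sim\ln M$. By lemma 3(ii), the incentive $a-d$ is feasible for threshold two. Together with lemma 1(iii), this gives
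$$U_2^*\le a(\omega+1/\Lambda)Mp_2(d)\le(1+o(1))\,a\,\omega\ln M .$$

*Upper bound.* Take any instance and any $1<k<M$. If $g_M=0$, then $U_M^*=0$ and there is nothing to prove. So assume $g_M>0$. Put $\epsilon=(\ln M)^2/M$ and $Z=X-g_k$.

*Case 1: $k\ge2\ln M$.* By (3) and (4), $U_M^*/U_k^*\le M/V_k\le M/\ln M$.

*Case 2: $k<2\ln M$ and $g_k\ge\epsilon$.* By lemma 1(ii), $\phi_1(x-k/M)\le\phi_k(x)$ for all real $x$. Thus $g:=g_k+k/M=(1+o(1))g_k$ is feasible for threshold one. With $u=(k+1)/M$,
$$E[p_1(X-g)]\le P(Z\le u)+p_1(1/M),\qquad V_k\ge Mp_1(u)\,P(Z\le u).$$
Both $Mp_1(u)$ and $Mp_1(1/M)$ are asymptotic to $\ln M$, and $V_k\ge1$ by (4). Hence
$$\frac{U_1^*}{U_k^*}\le(1+o(1))\Big(\frac M{\ln M}+\ln M\Big)=(1+o(1))\frac M{\ln M}.$$

*Case 3: $k<2\ln M$ and $g_k<\epsilon$.* Let $q=1+g_M>1$, which is the lower $(1-\delta)$-quantile of $X$. On $\{X\ge q\}$ we have $Z>1-\epsilon$. For large $M$, lemma 1(ii) gives $\phi_k(Z)\ge1-2\epsilon>\delta$ on this event.

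Feasibility of $g_k$ therefore rules out $q=a$. So $X$ has no atom at $q$, and consequently $P(X\ge q)=\delta$ and $V_M=M(1-\delta)$. Feasibility now gives
$$E[\phi_k(Z)\mid X<q]\le\frac{2\epsilon\delta}{1-\delta}\le2\epsilon .$$
By $\phi_k\ge(1-p_k)^M$ and Jensen's inequality,
$$V_k\ge(1-\delta)M\big(1-(2\epsilon)^{1/M}\big)=(1-o(1))(1-\delta)\ln M .$$
By (3), $U_M^*/U_k^*\le V_M/V_k\le(1+o(1))M/\ln M$. ∎

**Proof of theorem 3:** By theorem 1, we need only consider menus $S=\{j_1<\dots<j_m=M\}$. We first prove two lower bounds that are valid for all such menus.

*The first gap.* In (7) we have $Mr_1=M(1-\delta^{1/M})\le\ell$. Also $P(\mathrm{Bin}(M,r_j)\ge j)\ge1/2$, so Cantelli's inequality gives $Mr_j\ge j-\sqrt j$. Hence
$$L(S)\ge\frac{r_{j_1}}{r_1}\ge\frac{j_1-\sqrt{j_1}}{\ell}. \tag{8}$$

*The later gaps.* Let $i<i'$ be consecutive members of $S$, with $i+1\le M/2$. Take the instance tuned to $(i,\delta)$ with $\Lambda=\ln M$ and $a=M$. By lemma 3(i), every $j\in S$ has $U_j^*\ge(a-1)\omega i'$.

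We have $\sqrt{i+1}-\sqrt i\ge1/(2\sqrt M)$. So for large $M$, lemma 3(ii) shows that the incentive $a-M^{-2}$ is feasible for threshold $i+1$. Bounding its cost by lemmas 3(ii) and 1(iii), we get, uniformly in $S$ and $i$,
$$L(S)\ge(1-o(1))\,\frac{i'}{\big(\sqrt{i+1}+\sqrt{2\ln M}\big)^2}. \tag{9}$$

*Part (i).* Let $R$ be the stated maximum. Then $R\ge j_1/\ell\to\infty$. If $R=j_1/\ell$, the lower bound follows from (8). Otherwise $R=i'/i$ for consecutive members with $j_1\le i\le M/R$, and it follows from (9).

For the upper bound, take any instance and any $k\notin S$. Let $j$ be the least member of $S$ above $k$. We may assume $g_j>0$. By (3), it suffices to show that $V_j\le(1+o(1))RV_k$.

If $k>M/4$, then (4) gives $V_j\le M\le8V_k$, which is enough. Otherwise we use lemma 2(i) with $\epsilon=R^{-1/2}$:
$$V_j\le(1+o(1))\,jW_j+o(R)\,V_k .$$
There are two cases.

- If $k<j_1$, then $jW_j\le R\ell\le(1+o(1))RV_k$ by (4).
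- If $j_1<k\le M/4$, then $j\le Rk$ and $k/\ln M\to\infty$. By (3), $g_{k+1}\ge g_j>0$ and $W_j\le W_{k+1}$. Lemma 2(ii) gives $jW_j\le RkW_{k+1}\le(1+o(1))RV_k$.

*Part (ii).* The upper bound follows by applying (i) to the stated menu.

For the lower bound, let $S$ be arbitrary and put $L'=\max\{3,L(S)\}$. Inequality (8) gives
$$j_1\le\max\{(\ln M)^2,(1+o(1))\,\ell L'\}.$$
Inequality (9) gives
$$j_{r+1}\le(1+o(1))\,L'\max\{j_r,(\ln M)^2\}.$$
This last bound also holds when $j_r+1>M/2$, since then $j_{r+1}\le3j_r$ for large $M$. By iteration, every menu with at most $m$ members satisfies
$$M\le\big((1+o(1))L'\big)^{m-1}\max\{(\ln M)^2,(1+o(1))\,\ell L'\}, \tag{10}$$
where the $o(1)$ terms depend on neither $S$ nor $m$.

Now fix $m$. If the maximum in (10) were $(\ln M)^2$, we would have $L'=O((\ln M)^2)$ and $M=O((\ln M)^{2m})$, which is false for large $M$. So $L'\ge(1-o(1))(M/\ell)^{1/m}$. This tends to infinity, so $L'=L(S)$ for large $M$.

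*Part (iii).* If $L(S)$ is bounded, then (10) gives $m=\Omega(\ln M)$. For the stated menu, every $k\notin S$ has a member $j\in S$ with $k<j\le2k$. Lemma 2(i) with $\epsilon=1$, together with (4), gives $V_j\le6k+3V_k\le15V_k$. Now apply (3). ∎

**Proof of theorem 4:** *Upper bound.* By theorem 2, $L_\eta\le L_0=O(M/\ln M)$. Now let $\eta>0$ and $k<M$.

If $H_k\le\eta$, then lemma 1(ii) gives $\phi_1\le\phi_k+\eta$. So $g_k$ is feasible for threshold one at tolerance $\delta+\eta$. Its cost there is at most $U_k^*$, because $p_1\le p_k$.

If $H_k>\eta$, then lemma 1(ii) gives $M/k<1+1/(2\pi M\eta^2)$. By (3) and (4), $U_M^*\le(2M/k)U_k^*$.

Thus $L_\eta\le2+1/(\pi M\eta^2)$. The smaller of our two bounds on $L_\eta$ has the stated order.

*Lower bound.* Take the instance tuned to $(1,\delta+\eta)$ with $a=\Lambda=8$. By lemma 3(i), both extremes cost at least $7M/8$ at tolerance $\delta+\eta$.

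Let $k$ be the least integer with $\delta(\sqrt k-1)\ge3200(M\eta+2)$. Then $k=O(1+M^2\eta^2)$. If $k>M/2$, the expression in the theorem is bounded, and $L_\eta\ge1$ suffices.

If $k\le M/2$, lemma 3(ii) shows that the incentive $a-1/M$ is feasible for threshold $k$ at tolerance $\delta$. By lemma 1(iii), its cost is $O(k+\ln M)=O(\ln M+M^2\eta^2)$. Together with $L_\eta\ge1$, this proves the lower bound. ∎
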